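# A DIRECT PROOF OF THE A PRIORI ERROR BOUND FOR ADAPTIVE PARAMETRIZED-BACKGROUND DATA-WEAK STATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the *a priori* $L^2$ error bound for the Adaptive Parametrized-Background Data-Weak (APBDW) method [T Taddei, M2AN, 51(5), 1827-1858]. Testing the optimality condition with the error shows that the two quantities to be estimated are the coordinates of a point in an explicit disc. The bound follows with one constant halved, and without auxiliary problems, compactness or spectral theory. We also give short proofs of well-posedness, of the bound for random noise, and of the estimate for the stability constant.

**Résumé.** Nous donnons une preuve courte de l'estimation d'erreur *a priori* en norme $L^2$ pour la méthode APBDW. En testant la condition d'optimalité avec l'erreur, on voit que les deux quantités à majorer sont les coordonnées d'un point d'un disque explicite. L'estimation en résulte, avec une constante améliorée.

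**Mathematics Subject Classification.** 41A25, 65J20, 93E24.

*Keywords and phrases:* variational data assimilation; Tikhonov regularization; kernel methods; sampling inequalities

## 1. Introduction

State estimation seeks to reconstruct a field $u^{true}$ on a domain $\Omega\subset\mathbb R^d$ from finitely many measurements and an imperfect model. In the PBDW method of Maday et al. [10], the model is represented by a finite-dimensional background space $\mathcal Z_N$. In [15], Taddei treated noisy point values by minimizing the data misfit plus a multiple of the squared distance to $\mathcal Z_N$. The main theorem of that paper, [15, Proposition 3.1], bounds the $L^2$ error in terms of the noise level, the fill distance of the sensors, and the distance from $u^{true}$ to $\mathcal Z_N$.

The purpose of this note is to prove that theorem directly. The penalty is only a seminorm, and the original proof therefore replaces it with a family of norms. It applies the representer theorem to each perturbed problem, extracts a convergent subsequence of minimizers, and identifies the limit. The two decisive estimates are then imported from Krebs, Louis and Wendland [9, Corollary 4.3 and Lemma 4.5].

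We replace all of these steps, including the imported estimates, with the inequality
$$a^2+b^2\le ap+b\delta .$$
Here $a$ is the error in the penalty seminorm, $b$ is the error at the sensors, $p$ is the scaled model error, and $\delta$ is the noise level. The inequality describes a disc in the $(a,b)$ plane, and the two estimates are bounds on its coordinates.

The ingredients are classical. Pairing an optimality condition with the error is a standard device in variational regularization, usually combined with a source condition; see Burger [3, Section 3.1] and Benning and Burger [2, Section 5.2]. The normal equations of the present functional also appear in the work of Foucart and Liao [6] on optimal recovery. Later analyses of PBDW with noise [7, 11] give bounds of a different form, and the simplified proof of Mula and Somacal [13, Theorem 3.5] concerns exact data without regularization. Our contribution is the observation that a single pairing yields both estimates needed in [15], for a seminorm penalty and with optimal coefficients.

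Section 2 fixes the setting and establishes well-posedness. Section 3 proves the error bounds and compares the argument with earlier ones, and section 4 concludes. Appendix A estimates the stability constant; it is not needed for the main theorem.

## 2. Formulation

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\mathcal U=H^\tau(\Omega)$, with $\tau>d/2$ real. We equip $\mathcal U$ with any inner product $(\cdot,\cdot)$ whose norm $\|\cdot\|$ is equivalent to the usual one. By the Sobolev embedding, each $x\in\Omega$ has a representer $K_x\in\mathcal U$ such that $(K_x,v)=v(x)$. We write $\Pi_{\mathcal Q}$ for the orthogonal projection onto a closed subspace $\mathcal Q$.

Let $\mathcal X_M=\{x_1,\dots,x_M\}\subset\Omega$ consist of distinct points, and set
$$
h:=\sup_{x\in\Omega}\min_m|x-x_m|,\qquad
\langle v,w\rangle_M:=\frac1M\sum_{m=1}^M v(x_m)w(x_m),\qquad \|v\|_M^2:=\langle v,v\rangle_M .
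$$
Thus $\|v\|_{\ell^2(\mathcal X_M)}^2=M\|v\|_M^2$. Vectors in $\mathbb R^M$ are regarded as functions on $\mathcal X_M$. Boundedness of $\Omega$ is no restriction, since otherwise $h=\infty$.

Let $\mathcal U_M:=\operatorname{span}\{K_{x_m}\}_{m=1}^M$. Smooth functions take arbitrary values on $\mathcal X_M$, so the $K_{x_m}$ are linearly independent. Their Gram matrix $\mathbb K$ therefore has a smallest eigenvalue $\lambda_M>0$. For an $N$-dimensional space $\mathcal Z_N\subset\mathcal U$, put
$$
P:=\Pi_{\mathcal Z_N^\perp},\qquad
\beta_{N,M}:=\inf_{z\in\mathcal Z_N}\sup_{v\in\mathcal U_M}\frac{(z,v)}{\|z\|\|v\|}=\inf_{z\in\mathcal Z_N}\frac{\|\Pi_{\mathcal U_M}z\|}{\|z\|},
$$
where $z,v\neq0$, with the convention $\beta_{0,M}=1$.

### 2.2. APBDW statement

The data are $y_m=u^{true}(x_m)+\epsilon_m$, where $u^{true}\in\mathcal U$. For $\xi>0$, the APBDW estimate $u_\xi^\star$ minimizes
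$$
J_\xi(u):=\xi\|Pu\|^2+\|u-\mathbf y\|_M^2,\qquad u\in\mathcal U. \tag{1}
$$

### 2.3. Well-posedness analysis

Existence and uniqueness are known; see [15, Proposition 2.1], where the result is attributed to Kimeldorf and Wahba. We include a proof to keep the note self-contained.

**Proposition 2.1.** *If $\beta_{N,M}>0$, then $J_\xi$ has exactly one minimizer, and it satisfies*
$$
\xi(Pu_\xi^\star,Pv)+\langle u_\xi^\star-\mathbf y,v\rangle_M=0\qquad\forall\,v\in\mathcal U. \tag{2}
$$

The following form of the triangle inequality for angles takes the place of [15, Lemmas 2.2 and 2.3].

**Lemma 2.2.** *Every $v\in\mathcal U$ satisfies*
$$
\beta_{N,M}\|v\|\le\|Pv\|+\lambda_M^{-1/2}\|v\|_{\ell^2(\mathcal X_M)}. \tag{3}
$$

*Proof.* We may assume $N\ge1$ and $\|v\|=1$. Write $\Pi_{\mathcal Z_N}v=cz$, with $z\in\mathcal Z_N$ a unit vector and $c=(v,z)\in[0,1]$. Then $\|z-cv\|^2=1-c^2=\|Pv\|^2$, so
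$$
\beta_{N,M}\le\|\Pi_{\mathcal U_M}z\|\le\|z-cv\|+c\|\Pi_{\mathcal U_M}v\|\le\|Pv\|+\|\Pi_{\mathcal U_M}v\|.
$$
If $\Pi_{\mathcal U_M}v=\sum_m\alpha_mK_{x_m}$, the values of $v$ on $\mathcal X_M$ form the vector $\mathbb K\boldsymbol\alpha$. Hence $\lambda_M\|\Pi_{\mathcal U_M}v\|^2=\lambda_M\boldsymbol\alpha^T\mathbb K\boldsymbol\alpha\le|\mathbb K\boldsymbol\alpha|^2=\|v\|^2_{\ell^2(\mathcal X_M)}$. □

*Proof. (Proposition 2.1)* The form $A(u,v):=\xi(Pu,Pv)+\langle u,v\rangle_M$ is bounded and symmetric, and it is coercive by (3). The Riesz theorem therefore provides a solution $u_\xi^\star$ of (2). Expanding (1) gives $J_\xi(u_\xi^\star+v)=J_\xi(u_\xi^\star)+A(v,v)$, so this solution is the only minimizer. □

## 3. Error analysis

As in [15, (26b)], the bounds are stated in terms of the stability constant
$$
C_{N,\mathcal X_M}:=\sup_{v\in\mathcal U\setminus\{0\}}\frac{\|v\|_{L^2(\Omega)}^2}{h^{2\tau}\|Pv\|^2+h^d\|v\|_{\ell^2(\mathcal X_M)}^2}. \tag{4}
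$$
By (3), it is finite whenever $\beta_{N,M}>0$.

### 3.1. The bound for scattered data approximation

**Proposition 3.1.** *Let $\beta_{N,M}>0$, $\xi>0$ and $u^{true}\in\mathcal U$. Assume $\|\boldsymbol\epsilon\|_M\le\delta$, which holds in particular if $|\epsilon_m|\le\delta$ for all $m$. Then*
$$
\|u^{true}-u_\xi^\star\|_{L^2(\Omega)}^2\le C_{N,\mathcal X_M}\left(h^{2\tau}\Big(\|Pu^{true}\|+\frac{\delta}{2\sqrt\xi}\Big)^2+h^dM\Big(\delta+\frac{\sqrt\xi}{2}\|Pu^{true}\|\Big)^2\right). \tag{5}
$$

This implies [15, Proposition 3.1], which is the same inequality with $2\|Pu^{true}\|$ in the first square.

*Proof.* Set $e:=u^{true}-u_\xi^\star$ and
$$
a:=\sqrt\xi\,\|Pe\|,\qquad b:=\|e\|_M,\qquad p:=\sqrt\xi\,\|Pu^{true}\|.
$$
Take $v=e$ in (2). We have $u_\xi^\star=u^{true}-e$, and $u_\xi^\star-\mathbf y=-e-\boldsymbol\epsilon$ on $\mathcal X_M$. By the Cauchy–Schwarz inequality,
$$
a^2+b^2=\xi(Pu^{true},Pe)-\langle\boldsymbol\epsilon,e\rangle_M\le ap+b\delta. \tag{6}
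$$
Completing the squares gives
$$
\Big(a-\frac p2\Big)^2+\Big(b-\frac\delta2\Big)^2\le\frac{p^2+\delta^2}{4}\le\Big(\frac{p+\delta}{2}\Big)^2,
$$
and therefore
$$
a\le p+\frac\delta2,\qquad b\le\delta+\frac p2. \tag{7}
$$
By definition (4), $\|e\|_{L^2(\Omega)}^2\le C_{N,\mathcal X_M}\big(h^{2\tau}a^2/\xi+h^dMb^2\big)$. Inserting (7) gives (5). □

**Remark 3.2.** None of the four coefficients in (7) can be reduced. Take $N=0$, $M=1$, $u^{true}=\theta K_{x_1}$ with $\theta\ge0$, and $\epsilon_1=-\delta$. With $k:=\|K_{x_1}\|^2$, equation (2) gives $e=\frac{\xi\theta+\delta}{\xi+k}K_{x_1}$, so
$$
a=\frac{\xi p+\sqrt{\xi k}\,\delta}{\xi+k},\qquad b=\frac{\sqrt{\xi k}\,p+k\delta}{\xi+k}.
$$
Set $p$ or $\delta$ equal to zero. The coefficients $1/2$ are then attained at $\xi=k$, and the coefficients $1$ are approached as $\xi\to\infty$ and $\xi\to0$.

**Remark 3.3.** The proof also covers the constrained method of Gong et al. [7]. Let $\mathcal K\subset\mathcal Z_N$ be nonempty, closed and convex. Suppose that $(z^\star,\eta^\star)$ minimizes $\xi\|\eta\|^2+\|z+\eta-\mathbf y\|_M^2$ over $\mathcal K\times\mathcal U$. Write $u^{true}=z^\dagger+\eta^\dagger$, with $z^\dagger$ the nearest point of $\mathcal K$, and let $e:=u^{true}-z^\star-\eta^\star$. The derivative of the objective at the minimizer, in the direction of $(z^\dagger,\eta^\dagger)$, is nonnegative:
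$$
\xi(\eta^\star,\eta^\dagger-\eta^\star)-\langle e+\boldsymbol\epsilon,e\rangle_M\ge0 .
$$
This gives $a^2+b^2\le ap+b\delta$, now with $a:=\sqrt\xi\|\eta^\dagger-\eta^\star\|\ge\sqrt\xi\|Pe\|$ and $p:=\sqrt\xi\|\eta^\dagger\|$. Hence (5) holds for $z^\star+\eta^\star$, with $\operatorname{dist}(u^{true},\mathcal K)$ in place of $\|Pu^{true}\|$.

### 3.2. The bound for fixed-design regression

Let $\zeta_1,\dots,\zeta_N$ be a basis of $\mathcal Z_N$, and let $\mathbb L_{m,n}:=\zeta_n(x_m)$. Denote by $\mathbb M$ the $L^2(\Omega)$ Gram matrix of $K_{x_1},\dots,K_{x_M},\zeta_1,\dots,\zeta_N$, and define the $(M+N)\times(M+N)$ matrices
$$
\mathbb A_\xi:=\begin{bmatrix}\xi M\mathbb I+\mathbb K&\mathbb L\\ \mathbb L^T&0\end{bmatrix},\qquad
\Sigma:=\begin{bmatrix}\mathbb I&0\\0&0\end{bmatrix}.
$$

**Proposition 3.4.** *Let $\beta_{N,M}>0$, and let the $\epsilon_m$ be uncorrelated, with mean zero and variance $\sigma^2$. Then $\mathbb A_\xi$ is invertible and*
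$$
\mathbb E\,\|u^{true}-u_\xi^\star\|_{L^2(\Omega)}^2\le C_{N,\mathcal X_M}\Big(h^{2\tau}+\frac{h^dM\xi}{4}\Big)\|Pu^{true}\|^2+\sigma^2\operatorname{trace}\big(\mathbb A_\xi^{-1}\mathbb M\mathbb A_\xi^{-1}\Sigma\big). \tag{8}
$$

*Proof.* Equation (2) says that $Pu_\xi^\star=\sum_m\eta_mK_{x_m}$, where $\xi M\eta_m=y_m-u_\xi^\star(x_m)$. This function is orthogonal to $\mathcal Z_N$, so $\mathbb L^T\boldsymbol\eta=\mathbf 0$. Writing $\Pi_{\mathcal Z_N}u_\xi^\star=\sum_nz_n\zeta_n$, we obtain $\mathbb A_\xi(\boldsymbol\eta,\mathbf z)=(\mathbf y,\mathbf 0)$.

If $(\boldsymbol\eta,\mathbf z)$ is instead a null vector of $\mathbb A_\xi$, multiplying the first block row by $\boldsymbol\eta^T$ shows that $\boldsymbol\eta=\mathbf 0$. Then $\mathbb L\mathbf z=\mathbf 0$, and (3) forces $\mathbf z=\mathbf 0$. Thus $\mathbb A_\xi$ is invertible.

It follows that $u_\xi^\star=u_0+w$, where $u_0$ is the estimate from exact data and $w$ has coefficient vector $\mathbb A_\xi^{-1}(\boldsymbol\epsilon,\mathbf 0)$. Since $\mathbb Ew=0$, the left side of (8) equals $\|u^{true}-u_0\|^2_{L^2(\Omega)}+\mathbb E\|w\|^2_{L^2(\Omega)}$. The first term is bounded by (5) with $\delta=0$. The second equals the trace term, because $(\boldsymbol\epsilon,\mathbf 0)$ has covariance $\sigma^2\Sigma$. □

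The right side of (8) is at most half of that in [15, Proposition 3.5]. The bias–variance identity is standard, and is used in the same way in [7, Proposition 3.1].

### 3.3. Connection with other arguments

There are two familiar routes to estimates such as (7). The first compares values of the objective, as in Wendland and Rieger [16] and, recently, Kempf [8, Propositions 17 and 20]. Here $J_\xi(u_\xi^\star)\le J_\xi(u^{true})\le p^2+\delta^2$, and the triangle inequality gives
$$
a\le p+\sqrt{p^2+\delta^2},\qquad b\le\delta+\sqrt{p^2+\delta^2}.
$$
This argument is short, but it loses both factors $1/2$, as the cases $p=0$ and $\delta=0$ show. It therefore does not prove [15, Proposition 3.1].

The second route obtains these factors by diagonalization. One separates the exact data from the noise and maximizes scalar filter functions such as $s/(\xi+s^2)$; see [4], and [7, Section 3.1.2] for the case $N=0$. When $N>0$, one must also eliminate the null space of the penalty or diagonalize two forms simultaneously.

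In (6) the factors $1/2$ come from completing the square. No splitting or solution formula is required, and the null space of $P$ plays no role.

## 4. Conclusions

The *a priori* bound for APBDW follows from one choice of test function, the Cauchy–Schwarz inequality, and completing the square. The argument improves a constant, requires only a root-mean-square bound on the noise, and applies to convex constraints on the background. It uses no lemma of [15] or [9].

## Appendix A. Estimate of the stability constant

Proposition 3.1 uses only the definition of $C_{N,\mathcal X_M}$. To deduce convergence rates, one also needs this constant to stay bounded as sensors are added. That is the subject of [15, Remark 3.2], which we prove here as well.

**Proposition A.1.** *Let $\beta_{N,M}>0$ and $h<1$. Set*
$$
c:=\max_{1\le M'\le M}\frac{\lambda_{M'}}{1+\lambda_{M'}}\,\beta_{N,M'}^2,
$$
*where the index $M'$ refers to the points $x_1,\dots,x_{M'}$. Then*
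$$
C_{N,\mathcal X_M}\le\frac{C}{\min\{c,\,1-h^{2\tau-d}\}},
$$
*with $C$ depending only on $\Omega$, $\tau$ and $\|\cdot\|$.*

The constant $c$ is larger than its counterpart in [15, (6a)], where the denominator is $2+\lambda_{M'}$.

The analytic ingredient is a known sampling inequality; see [1, 12, 16] and [9, Theorem 4.8]. Our proof avoids local polynomial reproduction. It compares a function with its nearest sample and absorbs the oscillation, an idea from the irregular sampling of band-limited functions [5].

We use the Sobolev embedding and Stein's extension theorem [14, Chapter VI]. The latter gives one linear extension operator $E$ that is bounded from $H^k(\Omega)$ to $H^k(\mathbb R^d)$ for every integer $k\ge0$. By interpolation, $E$ is also bounded at order $\tau$.

**Lemma A.2.** *There is a constant $C$, independent of $\mathcal X_M$, such that*
$$
\|v\|_{L^2(\Omega)}^2\le C\big(h^{2\tau}\|v\|^2+h^d\|v\|_{\ell^2(\mathcal X_M)}^2\big)\qquad\forall\,v\in\mathcal U.
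$$

*Proof.* Let $B$ be the unit ball of $\mathbb R^d$, and choose $S$ such that $\max_{\overline B}|g|^2\le S\|g\|_{H^\tau(B)}^2$ for all $g\in H^\tau(B)$. For a Schwartz function $f$, set $F_x(t):=f(x+ht)-f(x)$. Each $x\in\Omega$ is within distance $h$ of some $x_m$, so
$$
|f(x)|^2\le2\sum_{m=1}^M|f(x_m)|^2\,\mathbf 1_{\{|x-x_m|\le h\}}+2S\|F_x\|_{H^\tau(B)}^2. \tag{9}
$$
The $H^\tau(B)$-valued function $x\mapsto F_x$ has unitary Fourier transform $\hat f(\omega)g_{h\omega}$, where $g_\omega(t):=e^{i\omega\cdot t}-1$. Integrating (9) over $\Omega$ and applying Plancherel's theorem gives
$$
\|f\|_{L^2(\Omega)}^2\le2|B|h^d\|f\|_{\ell^2(\mathcal X_M)}^2+2S\int_{\mathbb R^d}\|g_{h\omega}\|_{H^\tau(B)}^2\,|\hat f(\omega)|^2\,d\omega .
$$

As $\omega\to0$, the function $g_\omega$ and each of its derivatives tend to zero uniformly on $B$. Hence $\|g_\omega\|_{H^\tau(B)}\to0$. Moreover, $\|g_\omega\|_{H^\tau(B)}\le C'(1+|\omega|)^\tau$ for all $\omega$. To see this, multiply $e^{i\omega\cdot t}$ by a fixed smooth cutoff equal to one on $B$; the Fourier transform of the product is a fixed Schwartz function translated by $\omega$. Consequently, for every $\kappa>0$ there is $C_\kappa$ such that
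$$
2S\|g_\omega\|_{H^\tau(B)}^2\le\kappa+C_\kappa|\omega|^{2\tau}\qquad\forall\,\omega\in\mathbb R^d .
$$
We conclude that
$$
\|f\|_{L^2(\Omega)}^2\le2|B|h^d\|f\|_{\ell^2(\mathcal X_M)}^2+\kappa\|f\|_{L^2(\mathbb R^d)}^2+C_\kappa h^{2\tau}\|f\|_{H^\tau(\mathbb R^d)}^2 .
$$
Every term is continuous on $H^\tau(\mathbb R^d)$, so by density we may take $f=Ev$. Choose $\kappa$ with $\kappa\|E\|^2_{L^2(\Omega)\to L^2(\mathbb R^d)}=1/2$. The middle term is then absorbed on the left, and the last is at most a constant times $h^{2\tau}\|v\|^2$. □

*Proof. (Proposition A.1)* Apply (3) to the first $M'$ points. The Cauchy–Schwarz inequality gives
$$
\beta_{N,M'}^2\|v\|^2\le(1+\lambda_{M'}^{-1})\big(\|Pv\|^2+\|v\|^2_{\ell^2(\mathcal X_M)}\big),
$$
and hence $c\|v\|^2\le\|Pv\|^2+\|v\|^2_{\ell^2(\mathcal X_M)}$. As in [15, Lemma A.2], split $h^d=h^{2\tau}+(1-h^{2\tau-d})h^d$. The denominator in (4) is then at least
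$$
c\,h^{2\tau}\|v\|^2+(1-h^{2\tau-d})\,h^d\|v\|^2_{\ell^2(\mathcal X_M)},
$$
and Lemma A.2 gives the claim. □

## References

[1] R. Arcangéli, M. C. López de Silanes, and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numerische Mathematik*, 107:181–211, 2007.

[2] M. Benning and M. Burger. Modern regularization methods for inverse problems. *Acta Numerica*, 27:1–111, 2018.

[3] M. Burger. Bregman distances in inverse problems and partial differential equations. arXiv:1505.05191, 2015.

[4] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[5] H. G. Feichtinger and K. Gröchenig. Iterative reconstruction of multivariate band-limited functions from irregular sampling values. *SIAM Journal on Mathematical Analysis*, 23:244–261, 1992.

[6] S. Foucart and C. Liao. Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter? arXiv:2111.02601, 2021.

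[7] H. Gong, Y. Maday, O. Mula, and T. Taddei. PBDW method for state estimation: error analysis for noisy data and nonlinear formulation. arXiv:1906.00810, 2019.

[8] R. Kempf. Kernel-based operator learning: error analysis, budget allocation, and a physics-informed extension. arXiv:2607.06287, 2026.

[9] J. Krebs, A. K. Louis, and H. Wendland. Sobolev error estimates and a priori parameter selection for semi-discrete Tikhonov regularization. *Journal of Inverse and Ill-Posed Problems*, 17(9):845–869, 2009. Statement numbers are as quoted in [15].

[10] Y. Maday, A. T. Patera, J. D. Penn, and M. Yano. A parameterized-background data-weak approach to variational data assimilation: formulation, analysis, and application to acoustics. *International Journal for Numerical Methods in Engineering*, 102(5):933–965, 2015.

[11] Y. Maday and T. Taddei. Adaptive PBDW approach to state estimation: noisy observations; user-defined update spaces. arXiv:1712.09594, 2017.

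[12] W. R. Madych. An estimate for multivariate interpolation II. *Journal of Approximation Theory*, 142:116–128, 2006.

[13] O. Mula and A. Somacal. Reduced order modeling and applications to inverse state estimation. arXiv:2608.14328, 2026.

[14] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[15] T. Taddei. An adaptive parametrized-background data-weak approach to variational data assimilation. *ESAIM: Mathematical Modelling and Numerical Analysis*, 51(5):1827–1858, 2017. Statement numbers refer to the version of March 5, 2016.

[16] H. Wendland and C. Rieger. Approximate interpolation with applications to selecting smoothing parameters. *Numerische Mathematik*, 101:729–748, 2005.
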